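\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BR}{\mathrm{BR}_{T,m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{Optimal Annealing for Softmax Greedy\\ in Many-Armed Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed softmax greedy (ASG) samples arms from a softmax of their empirical means and keeps no measure of uncertainty. For $m$ Bernoulli arms, horizon $T$, and a prior with a linear upper tail, \citet{overman2026} proved that its Bayes regret is $\tilde O(m+T/m)$, the rate of greedy. We show that the same algorithm, under the same assumptions and with a different deterministic nondecreasing schedule, has Bayes regret at most
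\[
m+C\sqrt{(T/m)\log(e+m^3/T)}\ =\ O\bigl(m+\sqrt{T/m}\bigr).
\]
For all $m\le\sqrt T$, no policy improves on this order uniformly over such priors. For $T^{1/3}\ll m\ll T^{1/2}$, ASG is asymptotically Bayes optimal for every such prior, including the leading constant. Greedy has regret $\Omega(T/m)$ in these ranges, so softmax randomization can gain a polynomial factor. If the prior also has a bounded density and $m\ge\log^3T$, the best regret over deterministic schedules is $\Theta(m\log(e+T/m^3))$, and the same schedule attains it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Methods such as GRPO \citep{shao2024} train a language model by sampling answers, checking them, and moving probability toward the ones that pass. Nothing in this loop records how well the value of an answer is known. Standard bandit algorithms do keep such a record, in the form of a confidence interval or a posterior. It is natural to ask how much is lost by going without it.

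\subsection{Annealed softmax and the $T/m$ term}

\citet{overman2026} study this question in a Bernoulli bandit whose $m$ means are drawn from a prior with mass of order $\varepsilon$ on $[1-\varepsilon,1]$. Their policy, ASG, picks arm $i$ with probability proportional to $\exp(\eta_t\widehat\mu_i)$, where $\widehat\mu_i$ is the empirical mean and the schedule $\eta_t$ is fixed in advance. They prove Bayes regret $\tilde O(m+T/m)$, which matches the bound of \citet{bayati2020} for greedy.

The top few means are about $1/m$ apart. The term $T/m$ is therefore the price of finding one of the top arms without learning which of them is best. The earlier proof treats randomization only as a cost. It also compares the policy with an ideal arm of mean $1$, and against that benchmark every policy loses $\Omega(T/m)$. To do better, one must show that softmax separates the best arm from its closest competitors.

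\subsection{Main results and contributions}

\begin{enumerate}
\item \emph{Bayes regret guarantee.} With an explicit schedule that doubles $\eta_t$ at predetermined times, ASG has Bayes regret $O(m+\sqrt{T/m})$, with no logarithmic factor. When $T=o(m^3)$, the regret is at most $(1+o(1))m$ (Theorem~\ref{thm:main}). At $m=T^{1/3}$ the guarantee improves from $\tilde O(T^{2/3})$ to $O(T^{1/3})$. At $m=\sqrt T$ it improves from $\tilde O(\sqrt T)$ to $(1+o(1))\sqrt T$.

\item \emph{Optimality among all policies.} For $m\le\sqrt T$, the order $m+\sqrt{T/m}$ is optimal in the worst case over regular priors. For $T^{1/3}\ll m\ll T^{1/2}$, the ratio of the regret of ASG to that of the Bayes-optimal policy tends to $1$ for each regular prior (Corollary~\ref{cor:opt}).

\item \emph{Optimality among schedules.} Under a bounded density, the same schedule has regret $O(m\log(e+T/m^3)+\log^4T)$. Every deterministic schedule pays the first term (Theorem~\ref{thm:lower}).

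\item \emph{Mechanism.} While the estimate of the best arm is accurate to within $1/\eta_t$, softmax samples that arm often enough to halve the error. The temperature can then be halved and the argument repeated. The tail condition limits the number of competitors at each scale, so the time each step needs is known in advance.
\end{enumerate}

\subsection{Paper organization}

Section~\ref{sec:related} covers earlier work. Sections~\ref{sec:setup} and~\ref{sec:alg} define the model and the schedule. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendices.

\section{Related Work}
\label{sec:related}

\paragraph{Many-armed bandits and free exploration.}
\citet{bayati2020} analyze greedy through arms whose running averages stay high forever. They also prove a lower bound $\Omega(\min\{m,\sqrt T\})$ for all policies, and an upper bound $O(m\log^2T)$ for UCB under a bounded density. \citet{overman2026} carry the first idea over to softmax, and divide poor pulls into those caused by overestimation (spikes) and those caused by randomization (leakage). We use both devices. Measuring regret by counting failures is standard for infinitely many Bernoulli arms \citep{berry1997,bonald2013}, where the benchmark is the value $1$.

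\paragraph{Boltzmann exploration.}
\citet{cesabianchi2017} show that a monotone schedule, held fixed as $T\to\infty$, is suboptimal on two-armed problems. Our schedule depends on $T$, as does that of \citet{overman2026}, so this result does not apply to it. Theorem~2 of \citet{cesabianchi2017} gives regret $O(m\Delta^{-2}\log T)$ for a two-phase schedule that knows $T$ and the gap $\Delta$. Its first phase secures samples of the best arm, and our schedule repeats that idea at every scale without knowing any gap. Halving a target accuracy in stages follows \citet{auer2010}. Relaxing the confidence level as the horizon approaches goes back to \citet{lai1987} and \citet{audibert2009moss}. Comparing the selection probability of each arm with that of the best arm is familiar from \citet{agrawal2013}.

\paragraph{Bayes regret of other policies.}
Thompson sampling has Bayes regret $O(\sqrt{mT})$ for every prior \citep{bubeck2013}. For fixed $m$ and smooth priors, the optimal order is $\log^2T$ \citep{lai1987}; see \citet{atsidakou2023} for finite-time bounds. Variance-aware indices \citep{audibert2009var} exploit the low noise of arms with means near $1$, as we do, but they use confidence intervals and their bounds charge $\log T$ per arm. \citet{chan2019} obtain sharp frequentist constants for polynomially many Gaussian arms. \citet{zhou2026} study regularized greedy policies with a fixed number of Bernoulli arms.

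\section{Problem Setup}
\label{sec:setup}

The model is that of \citet{overman2026}. Throughout, $T\ge m\ge2$.

\subsection{Many-armed Bayesian Bernoulli bandit}

The means $\bmu=(\mu_1,\dots,\mu_m)$ are independent draws from a prior $\Gamma$ on $[0,1]$. Given $\bmu$, the rewards $X_{i,n}\sim\mathrm{Bernoulli}(\mu_i)$ are independent, and the $n$th pull of arm $i$ returns $X_{i,n}$. A zero reward is a \emph{failure}. We write $A_t$ for the arm pulled in round $t$, and $N_i(t)$ for the number of pulls of arm $i$ in rounds $1,\dots,t$. Put
\[
U_i=1-\mu_i,\qquad U_*=\min_iU_i,\qquad \Delta_i=U_i-U_*,\qquad F(u)=\PP(U_i\le u).
\]

\subsection{Prior regularity}

\begin{definition}[$1$-regular prior]
The prior $\Gamma$ is \emph{$1$-regular} with constants $0<c_0\le1\le C_0$ if $c_0u\le F(u)\le C_0u$ for all $u\in[0,1]$.
\end{definition}

\citet{overman2026} require these inequalities only for $u\le\varepsilon_0$. The two conditions are equivalent: replace their $c_0$ by $c_0\varepsilon_0$ and their $C_0$ by $\max\{C_0,1/\varepsilon_0\}$.

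\subsection{Bayes regret and empirical means}

The Bayes regret of a policy $\pi$ is $\BR(\pi)=\E\sum_{t=1}^T\Delta_{A_t}$. The expectation covers the means, the rewards, and the randomization of $\pi$. Let $\hU_i(n)$ be the fraction of failures among $X_{i,1},\dots,X_{i,n}$. After round $t$, arm $i$ has empirical failure rate $\hU_{i,t}=\hU_i(N_i(t))$ and empirical mean $\widehat\mu_{i,t}=1-\hU_{i,t}$.

\paragraph{Constants.}
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $c_0$ and $C_0$, on the tuning constant $B$ below, and on the density bound when one is assumed.

\section{Algorithms}
\label{sec:alg}

\subsection{Greedy and Annealed Softmax Greedy}

Both policies pull arm $t$ in round $t$ for $t\le m$. For $t>m$, Greedy pulls any maximizer of $\widehat\mu_{i,t-1}$, while ASG pulls arm $i$ with probability
\[
p_t(i)=\frac{\exp(\eta_t\widehat\mu_{i,t-1})}{\sum_{l=1}^m\exp(\eta_t\widehat\mu_{l,t-1})}.
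\]
A \emph{schedule} is a deterministic sequence $\eta_t\ge0$.

\subsection{The doubling schedule}

Define
\[
H=\frac Tm,\qquad L=\log\Bigl(e+\frac{m^3}T\Bigr),\qquad K=\log\Bigl(e+\frac T{m^3}\Bigr),\qquad
\delta_0=\min\Bigl\{1,\sqrt{\frac{T}{m^3L}}\Bigr\}.
\]
For a constant $B\ge1$ and $j=0,1,2,\dots$, let
\begin{equation}\label{eq:schedule}
\delta_j=2^{-j}\delta_0,\quad z_j=m\delta_j,\quad \lambda_j=\log(e+Hz_j^2),\quad
\ell_j=\Bigl\lceil Bm\Bigl(L+K+j+\frac{\lambda_j^3}{z_j^2}\Bigr)\Bigr\rceil .
\end{equation}
Divide the rounds after initialization into consecutive \emph{stages} of lengths $\ell_0,\ell_1,\dots$. The \emph{doubling schedule} sets $\eta_t=1/\delta_j$ throughout stage $j$.

The number $z_j$ is the temperature in units of the spacing $1/m$. Call stage $j$ \emph{coarse} if $z_j\ge1$ and \emph{fine} otherwise. The lengths have the following informal explanation. In a coarse stage, about $z_j$ arms compete and each needs about $1/\delta_j$ pulls, for a total of about $m$. In a fine stage, a few arms compete. Their variances are about $1/m$, so each needs about $1/(m\delta_j^2)=m/z_j^2$ pulls.

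\section{Main Results}
\label{sec:results}

As a benchmark, we first record the elementary fact that the term $T/m$ cannot be removed for Greedy or for the earlier schedule.

\begin{proposition}[Benchmark]\label{prop:bench}
Let $\Gamma$ be $1$-regular. Then $\BR(\mathrm{Greedy})\ge c(T-m)/m$. If $\eta_t\le\gamma m$ for all $t\le T$, then $\BR(\mathrm{ASG})\ge ce^{-\gamma}(T-m)/m$.
\end{proposition}

The tuned schedule of \citet[Theorem~5.2]{overman2026} satisfies this hypothesis with a constant $\gamma$ once $m$ exceeds a constant multiple of $\log T$.

\subsection{ASG improves on greedy}

In the next bound, the term $m$ pays for the pulls of each arm up to and including its first failure. The second term pays for all other pulls.

\begin{theorem}[ASG Bayes regret]\label{thm:main}
Let $\Gamma$ be $1$-regular. There is $B_0=B_0(c_0,C_0)$ such that, for every $B\ge B_0$ and all $T\ge m\ge2$, ASG with the doubling schedule satisfies
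\begin{equation}\label{eq:main}
\BR(\mathrm{ASG})\ \le\ m+C\sqrt{\frac Tm\log\Bigl(e+\frac{m^3}T\Bigr)}.
\end{equation}
In particular, $\BR(\mathrm{ASG})\le C(m+\sqrt{T/m})$. If $\Gamma$ also has a bounded density, then the same schedule satisfies
\begin{equation}\label{eq:density}
\BR(\mathrm{ASG})\ \le\ Cm\log\Bigl(e+\frac T{m^3}\Bigr)+C\log^4T.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{Matching lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T\ge m\ge2$.
\begin{enumerate}
\item[(a)] If $T\ge m^2$, then for every $1$-regular prior and every policy $\pi$,
\[
\BR(\pi)\ge\max\bigl\{cm,\ m-Cm(m^2/T)^{1/3}-C\log m\bigr\}.
\]
\item[(b)] There is a $1$-regular prior with $c_0=1/2$ and $C_0=2$, depending on $m$ and $T$, under which every policy has $\BR(\pi)\ge2^{-12}\sqrt{T/m}$.
\item[(c)] For every $1$-regular prior and every schedule, monotone or not,
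\[
\BR(\mathrm{ASG})\ge cm\log(e+T/m^3).
\]
\end{enumerate}
\end{theorem}

The policies and schedules here may depend on $\Gamma$, $m$ and $T$. The bound $cm$ in (a) is due to \citet{bayati2020}; we include a short proof that covers priors with atoms and all $m\ge2$. Appendix~\ref{app:lower} proves the theorem and Proposition~\ref{prop:bench}.

\begin{corollary}[Optimality]\label{cor:opt}
Run ASG as in Theorem~\ref{thm:main}, with $B$ fixed.
\begin{enumerate}
\item[(i)] For $T\ge m^2$, with suprema over $1$-regular priors with constants $(1/2,2)$,
\[
\sup_\Gamma\BR(\mathrm{ASG})\ \asymp\ \sup_\Gamma\inf_\pi\BR(\pi)\ \asymp\ m+\sqrt{T/m}.
\]
\item[(ii)] For every $1$-regular prior, if $T/m^2\to\infty$ and $T/m^3\to0$, then
\[
\BR(\mathrm{ASG})\ \sim\ \inf_\pi\BR(\pi)\ \sim\ m.
\]
\item[(iii)] For every $1$-regular prior with a bounded density, if $m\ge\log^3T$, then both $\BR(\mathrm{ASG})$ and its infimum over all schedules are $\Theta(m\log(e+T/m^3))$.
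\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorem~\ref{thm:main} with Theorem~\ref{thm:lower}(a,b). In (ii), the hypotheses force $m\to\infty$, so Theorem~\ref{thm:lower}(a) gives the lower bound $(1-o(1))m$. With $x=T/m^3$, the square root in \eqref{eq:main} equals $m\sqrt{x\log(e+1/x)}=o(m)$.

For (iii), by \eqref{eq:density} and Theorem~\ref{thm:lower}(c), it suffices to check that $\log^4T\le CmK$. If $T\ge m^4$, this follows from $K\ge\frac14\log T$ and $m\ge\log^3T$. Otherwise $\log^4T\le256\log^4m\le Cm$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For $T^{1/3}\ll m\ll T^{1/2}$, a softmax of empirical means with a temperature fixed in advance loses nothing, to first order, against the Bayes-optimal policy. The exponent $1/3$ is a real threshold. For every $1$-regular prior, some schedule achieves regret $O(m)$ if and only if $T=O(m^3)$. Greedy can achieve it only if $T=O(m^2)$.

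The results have several limits. They cover the linear tail only. The schedule needs the horizon and bounds on the regularity constants, as the earlier one did. Our value of $B_0$ is large, and we have not tested the schedule numerically. For fixed $m$, the term $\log^4T$ in \eqref{eq:density} falls short of the order $\log^2T$ of \citet{lai1987}. For $m\gg\sqrt T$, initialization alone is suboptimal and one should subsample the arms. Finally, these are theorems about the bandit model, and they make no claim about GRPO itself.

\appendix

\section{Proof of the Upper Bound}
\label{app:upper}

We draw all means and reward sequences before play begins, and let ASG continue past round $T$ when convenient. Let $\mathcal F_t$ be generated by the means, the \emph{entire} reward sequences, and $A_1,\dots,A_t$. For $t>m$, the law of $A_t$ given $\mathcal F_{t-1}$ is $p_t$.

Rank the arms by increasing $U_i$, breaking ties by index, and let $*$ be the arm of rank $1$. Almost surely, every $U_i$ is positive. Define
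\[
U_{-i}=\min_{l\ne i}U_l,\qquad W_i=\sup_{n\ge1}\hU_i(n),\qquad V=\min_{l\ne*}W_l,\qquad G_i=\min\{n:X_{i,n}=0\}.
\]
Since $F(u)\le C_0u$, the layer-cake formula gives
\begin{equation}\label{eq:layer}
\E\,\phi(U_i)\le C_0\int_0^\infty\phi(u)\,du\qquad\text{for every nonincreasing }\phi\ge0.
\end{equation}

\subsection{Running averages}

\begin{lemma}[Deviation bounds]\label{lem:dev}
Condition on $U_i=u>0$, and let $a,x,y>0$.
\begin{enumerate}
\item[(a)] $\PP(W_i\ge y)\le u/y$.
\item[(b)] The number of $n\ge1$ with $\hU_i(n)\le u-a$ is stochastically dominated by an exponential variable of mean $2u/a^2$.
\item[(c)] With $s=xa^2/(u+a)$,
\[
\PP\bigl(\exists n\ge x:\hU_i(n)\ge u+a\bigr)\le\min\{1,e^2u/a\}\,e^{-s/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The averages $\hU_i(n)$ form a reverse martingale, so Doob's maximal inequality gives (a). Applied to exponentials of $\hU_i(n)$, it extends the Chernoff bounds at $n=\lceil x\rceil$ to the union over $n\ge x$. Thus
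\[
\PP\bigl(\exists n\ge x:\hU_i(n)\le u-a\bigr)\le e^{-xa^2/(2u)}.
\]
If the count in (b) is at least $x$, then such an $n\ge x$ exists. This proves (b).

In the same way, the probability in (c) is at most
\[
\exp\bigl(-x[(u+a)\log(1+a/u)-a]\bigr)\le\min\bigl\{e^{-s/2},(eu/a)^{xa}\bigr\}.
\]
This proves (c) if $a\le e^2u$. Suppose $a>e^2u$, and note that $s\le xa$. If $xa\ge1$, then $(eu/a)^{xa}\le(eu/a)e^{1-xa}\le(e^2u/a)e^{-s}$. If $xa<1$, then $s<1$, and the bound $u/a$ from (a) suffices.
\end{proof}

\subsection{Always-good arms and softmax leakage}

Lemma~\ref{lem:dev}(a) implies
\begin{equation}\label{eq:good}
\PP(W_i\le y)\ge\tfrac12F(y/2)\ge c_0y/4\qquad(0<y\le1).
\end{equation}
Let $M_i(s)=\#\{l\ne i:W_l\le s/2\}$. These counts are independent of the mean and rewards of arm $i$. The next lemma is a form, valid at every scale, of the always-good-arm argument of \citet{bayati2020} and \citet{overman2026}.

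\begin{lemma}[Leakage]\label{lem:leak}
Let $s\in(0,1]$ and $t>m$. If $\hU_{i,t-1}\ge s$ and $M_i(s)\ge1$, then
\[
p_t(i)\le\frac{p_t(i)}{1-p_t(i)}\le\frac{e^{-\eta_ts/2}}{M_i(s)}.
\]
Moreover,
\[
\PP(M_i(s)=0)\le e^{-cms},\qquad
\E\Bigl[\frac{\one\{M_i(s)\ge1\}}{M_i(s)}\Bigr]\le\frac C{ms},\qquad
\E V^2\le\frac C{m^2}.
\]
\end{lemma}

\begin{proof}
Each arm counted by $M_i(s)$ has probability at least $e^{\eta_ts/2}p_t(i)$, which gives the first claim. By \eqref{eq:good}, $M=M_i(s)$ is binomial with parameters $m-1$ and $p\ge c_0s/8$. Hence $\PP(M=0)\le e^{-mp/2}$ and $\E[\one\{M\ge1\}/M]\le2\,\E[1/(M+1)]\le2/(mp)$.

For the last claim, divide the arms into two fixed groups, each of size at least $m/3$. If $V>y$, then one group has no arm with $W_l\le y$. So $\PP(V>y)\le2e^{-c_0my/12}$, and integration finishes the proof.
\end{proof}

\subsection{Order statistics}

\begin{lemma}[Few competitors]\label{lem:order}
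Let $\kappa=1/(4e^2C_0)$ and $\theta=c_0\kappa/4$. There are variables $\Lambda_i\ge1$, each a function of $(U_l)_{l\ne i}$, such that $\E e^{\theta\Lambda_i}\le C$ and $U_{-i}\le\kappa\Lambda_i/m$. With $\Lambda=\min_i\Lambda_i$, we have $U_*\le\kappa\Lambda/m$, and every arm $l$ of rank $r>\Lambda$ satisfies
\[
U_l\ge2\kappa r/m\ge2U_*,\qquad \Delta_l\ge U_l/2\ge\kappa r/m.
\]
\end{lemma}

\begin{proof}
Let $U'_{(1)}\le\dots\le U'_{(m-1)}$ be the ordered values of $(U_l)_{l\ne i}$. Let $r_i$ be the largest $r$ with $U'_{(r)}<4\kappa r/m$, or $0$ if there is none. Set $\Lambda_i=1+\max\{mU_{-i}/\kappa,r_i\}$. We have $\PP(mU_{-i}/\kappa>x)\le e^{-c_0\kappa x/2}$ and
\[
\PP\bigl(U'_{(r)}<4\kappa r/m\bigr)\le\binom mr(4C_0\kappa r/m)^r\le(4eC_0\kappa)^r=e^{-r}.
\]
So $\PP(\Lambda_i>1+x)\le e^{-2\theta x}+2e^{-x}$, which gives the exponential moment.

Now choose $i$ with $\Lambda_i=\Lambda$. Then $U_*\le U_{-i}\le\kappa\Lambda/m$. If arm $l$ has rank $r>\Lambda$, then $r\ge2$ and $r-1>r_i$. Hence $U_l\ge U'_{(r-1)}\ge4\kappa(r-1)/m\ge2\kappa r/m$. The remaining inequalities follow.
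\end{proof}

\subsection{Properties of the schedule}

Put $\rho=z_0(L+K)$.

\begin{lemma}[Schedule estimates]\label{lem:sched}
The parameters in \eqref{eq:schedule} satisfy the following.
\begin{enumerate}
\item[(a)] $\delta_0\ge e^{-L}$, $\ \rho\le C\min\{\sqrt{HL},mK\}$, and $He^{-K}/z_0\le\rho$.
\item[(b)] If $\delta_0=1$, then $m\le\rho$. If $\delta_0<1$, then $1\le H/z_0=z_0L\le\rho$ and $\ell_j\le CmL4^j$.
\item[(c)] $\ell_j\delta_j\le C\rho(j+1)2^{-j}+C\lambda_j^3/z_j$.
\item[(d)] We have
\begin{align*}
\sum_{j:\,z_j\ge1}\lambda_j^3/z_j&\le C\log^3(e+H),&
\sum_j\min\{\lambda_j^3/z_j,Hz_j\}&\le C\sqrt H,\\
\sum_jHz_je^{-\lambda_j}&\le C\sqrt H,&
\sum_jHz_j^2e^{-\lambda_j}&\le C\log T.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=T/m^3$, so that $H=m^2x$. Suppose $\delta_0=1$. Then $x\ge L\ge1$, so $L\le2$ and $m\le\rho\le3mK\le Cm\sqrt x=C\sqrt H$. Also $He^{-K}/z_0\le m$.

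Suppose $\delta_0<1$. Then $x<\log(e+1/x)$, so $x<2$ and $K\le2$. We have $\delta_0^{-2}=L/x\le Le^L\le e^{2L}$. Since $z_0=\sqrt{H/L}$, we get $H/z_0=z_0L=\sqrt{HL}\ge1$ and
\[
z_0L\le\rho\le3\sqrt{HL}=3m\sqrt{x\log(e+1/x)}\le Cm.
\]
Also $\lambda_j^3/z_j^2\le4^jL\log^3(e+H^2)/H\le CL4^j$. This proves (a) and (b). Part (c) is immediate from \eqref{eq:schedule}.

For the first sum in (d), use $\lambda_j\le\log(e+H)+2\log z_j$. For the others, put $y_j=\sqrt Hz_j$, a geometric sequence with ratio $1/2$ and $y_0\le T$. The three sums become
\[
\sqrt H\sum_j\min\Bigl\{\frac{\log^3(e+y_j^2)}{y_j},y_j\Bigr\},\qquad
\sqrt H\sum_j\frac{y_j}{e+y_j^2},\qquad
\sum_j\frac{y_j^2}{e+y_j^2}.
\]
Splitting each at $y_j=1$ gives the stated bounds.
\end{proof}

\subsection{A key inequality: the best arm keeps pace with the temperature}

Let $t_j$ be the last round before stage $j$, so $t_0=m$. Define
\[
\mathcal A_j=\bigl\{\hU_*(n)\le U_*+\delta_j\ \text{ for all }n\ge N_*(t_j)\bigr\},\qquad
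\mathcal B_j=\mathcal A_j\setminus\mathcal A_{j+1}.
\]
Then $\mathcal A_j\in\mathcal F_{t_j}$, and on $\mathcal A_j$ we have $\hU_{*,t}\le U_*+\delta_j$ for all $t\ge t_j$. Let $\mathcal G$ be generated by $\bmu$ and the reward sequences of the arms other than $*$. Given $\mathcal G$, the rewards of arm $*$ are still i.i.d.\ with failure probability $U_*$. Set
\[
c_1=\kappa/(128e^2),\qquad B_0=4/(c_1\theta^2).
\]

\begin{lemma}[Loss of accuracy is rare]\label{lem:key}
If $B\ge B_0$, then for every $j\ge0$ and every $\mathcal G$-measurable $Z\ge0$,
\[
\E[Z\one_{\mathcal B_j}\mid\bmu]\le4\sqrt{\E[Z^2\mid\bmu]}\,\Bigl(\frac\Lambda{z_j}e^{-K-j}+e^{\theta\Lambda-\lambda_j}\Bigr).
\]
\end{lemma}

\begin{proof}
Condition on $\bmu$ throughout, and drop the index $j$ from $\delta,z,\lambda,\ell$. Put
\[
\xi=\frac{\ell z^2}{m(\Lambda+z)^2},\qquad a_i=\frac{\Delta_i}2+\delta,\qquad
Q=\sum_{i\ne*}\#\{n\ge1:\hU_i(n)\le U_i-a_i\}.
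\]
Call a round $t$ of the stage \emph{inflated} if it pulls an arm $i\ne*$ with $\hU_{i,t-1}\le U_i-a_i$. An arm is pulled at most once at each value of its count, so at most $Q$ rounds are inflated. Note that $Q$ is $\mathcal G$-measurable.

\emph{Step 1: few rounds are inflated.}
By Lemma~\ref{lem:dev}(b), $Q$ is dominated by a sum of independent exponential variables with means $b_i=2U_i/a_i^2$. Since $U_i\le U_*+2a_i$ and $a_i\ge\delta$, every arm satisfies
\[
b_i\le\frac{2U_*}{\delta^2}+\frac4\delta\le\frac{4m(\Lambda+z)}{z^2}\le\frac{4\ell}{\xi\Lambda}.
\]
For an arm of rank $r>\Lambda$, Lemma~\ref{lem:order} gives $U_i\le4a_i$ and $a_i\ge\kappa(r+z)/(2m)$. So $b_i\le16m/(\kappa(r+z))$ for these arms. By Lemma~\ref{lem:sched}(a),
\[
\sum_{r=1}^m\frac1{r+z}\le\log(1+1/\delta)\le2(L+j).
\]
Since $B\ge256/\kappa$, it follows that $\sum_ib_i\le4\ell/\xi+\ell/8$.

Take $\vartheta=\xi/(8\ell)$. Then $\vartheta b_i\le1/2$, so
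\[
\E e^{\vartheta Q}\le\prod_i(1-\vartheta b_i)^{-1}\le\exp\Bigl(2\vartheta\sum_ib_i\Bigr)\le e^{1+\xi/32}.
\]
Markov's inequality gives
\begin{equation}\label{eq:Q}
\PP(Q>\ell/2)\le e^{1-\xi/32}.
\end{equation}

\emph{Step 2: the best arm gets a share of the other rounds.}
On $\mathcal A_j$, any arm with $\hU_{i,t-1}>U_i-a_i$ satisfies $p_t(i)/p_t(*)\le e^{2-\Delta_i/(2\delta)}$. By Lemma~\ref{lem:order},
\[
\sum_{i=1}^me^{2-\Delta_i/(2\delta)}\le e^2\Bigl(\Lambda+\frac{2z}\kappa\Bigr)\le\frac1q,
\qquad\text{where } q=\frac\kappa{2e^2(\Lambda+z)}.
\]
So on $\mathcal A_j$, given $\mathcal F_{t-1}$ and given that round $t$ is not inflated, arm $*$ is pulled with probability at least $q$.

Let $I_t$ count the pulls of $*$ in the stage up to round $t$, and let $I'_t$ count the rounds of the stage up to $t$ that are not inflated. Since $e^{q/2}(1-q+q/e)\le1$, the process $\exp(qI'_t/2-I_t)$ is a supermartingale on $\mathcal A_j$, starting from $1$. If $Q\le\ell/2$, then $I'_{t_{j+1}}\ge\ell/2$. With $n_0=q\ell/8$, Markov's inequality gives
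\begin{equation}\label{eq:share}
\PP\bigl(N_*(t_{j+1})<n_0\mid\mathcal F_{t_j}\bigr)\le e^{-n_0}\qquad\text{on }\mathcal A_j\cap\{Q\le\ell/2\}.
\end{equation}

\emph{Step 3: these pulls halve the error.}
On $\mathcal B_j$, at least one of the following events occurs:
\[
\bigl\{\exists n\ge n_0:\hU_*(n)>U_*+\delta/2\bigr\},\qquad
\mathcal A_j\cap\{N_*(t_{j+1})<n_0\}\cap\{W_*>\delta/2\}.
\]
Apply Lemma~\ref{lem:dev}(c) to the first, with $x=n_0$ and $a=\delta/2$. Because $U_*+\delta/2\le(\Lambda+z)/m$, the parameter $s$ satisfies
\[
n_0\ge s\ge\frac{q\ell}8\cdot\frac{m\delta^2}{4(\Lambda+z)}=2c_1\xi.
\]
For the second event, $\{W_*>\delta/2\}$ belongs to $\mathcal F_{t_j}$. We may therefore apply \eqref{eq:share} first and Lemma~\ref{lem:dev}(a) afterward. Since $2e^2U_*/\delta\le\Lambda/z$, the two bounds combine to
\[
\PP(\mathcal B_j\mid\mathcal G)\le\min\{1,\Lambda/z\}\bigl(2e^{-c_1\xi}+\one\{Q>\ell/2\}\bigr).
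\]
Multiply by $Z$ and use Cauchy--Schwarz with \eqref{eq:Q}. As $c_1\le1/64$, we obtain
\[
\E[Z\one_{\mathcal B_j}]\le4\sqrt{\E Z^2}\,\min\{1,\Lambda/z\}\,e^{-c_1\xi}.
\]

\emph{Step 4: the stage is long enough.}
If $\Lambda\le z$, then $c_1\xi\ge c_1\ell/(4m)\ge K+j$. If $\Lambda>z$, then
\[
c_1\xi\ge\frac{c_1B\lambda^3}{4\Lambda^2}\ge\frac{\lambda^3}{(\theta\Lambda)^2}\ge\lambda-\theta\Lambda.
\]
The last inequality follows by treating $\theta\Lambda\ge\lambda$ and $\theta\Lambda<\lambda$ separately. The two cases for $\Lambda$ give the two terms in the lemma.
\end{proof}

\subsection{The cost of spikes}

We classify a pull of arm $i$ in round $t\le T$ as follows.
\begin{itemize}
\item It is \emph{clean} if arm $i$ has had no failure before round $t$. This includes the initial pull.
\item It is a \emph{spike} if it is not clean and $\hU_{i,t-1}<U_i-\Delta_i/2$.
\item It is \emph{ordinary} otherwise.
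\end{itemize}
The \emph{cost} of a class of pulls is the expected sum of their gaps.

\begin{lemma}[Spikes]\label{lem:spike}
Spikes cost at most $C\rho+C\sqrt H$. Under a bounded density, they cost at most $C\rho+C\log T$.
\end{lemma}

\begin{proof}
\emph{Arms with $U_*<U_i<2U_*$.}
By Lemma~\ref{lem:dev}(b) with $a=\Delta_i/2$, the spikes of such an arm cost, given $\bmu$, at most
\[
\min\{T\Delta_i,16U_*/\Delta_i\}\le4\sqrt{TU_*}.
\]
By Lemma~\ref{lem:order} there are at most $\Lambda$ such arms, so the total is at most $4\sqrt H\,\E\Lambda^{3/2}\le C\sqrt H$.

Under a bounded density, condition instead on the other means. When $\Delta_i>0$, we have $U_*=U_{-i}$ and $\Delta_i=U_i-U_{-i}$. So arm $i$ costs at most
\[
C\,\E\int_0^{U_{-i}}\min\{Tx,16U_{-i}/x\}\,dx\le C\,\E[U_{-i}]\log T\le\frac{C\log T}m.
\]

\emph{Arms with $U_i\ge2U_*$.}
Let $\sigma_i=\#\{n\ge1:\hU_i(n)\le3U_i/4\}$. Let $\mathcal R_i=\{N_i(T)>G_i\}$ be the event that arm $i$ is pulled after its first failure. The arm has at most $\sigma_i\one_{\mathcal R_i}$ spikes. Lemma~\ref{lem:dev}(b) gives $\E[(U_i\sigma_i)^2\mid U_i]\le C$. By Cauchy--Schwarz, the total cost is at most
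\begin{equation}\label{eq:revive}
\sum_i\E[U_i\sigma_i\one_{\mathcal R_i}]\le C\sum_i\E\sqrt{\PP(\mathcal R_i\mid U_i)}.
\end{equation}
If $\delta_0=1$, this is at most $Cm\le C\rho$.

Suppose $\delta_0<1$, and put $d=4L\delta_0$. By Lemma~\ref{lem:sched}(b), $4\le md\le4\rho$. Condition on $U_i=u\ge d$, and set $w=\sqrt{u/d}\ge1$ and $s=wd\le1$. Then
\[
\PP(G_i>1/s)\le e^{-u(1/s-1)}\le e^{1-w}.
\]
On $\mathcal R_i\cap\{G_i\le1/s\}$, arm $i$ is pulled in some round with $\hU_{i,t-1}=1/G_i\ge s$. Lemma~\ref{lem:leak} and a union bound over rounds give
\[
\PP(\mathcal R_i\mid U_i=u)\le e^{1-w}+e^{-cms}+\frac C{ms}\sum_j\ell_je^{-s/(2\delta_j)}.
\]
Here $s/(2\delta_j)=2wL2^j\ge w+L2^j$. By Lemma~\ref{lem:sched}(a,b), the sum is at most
\[
CmLe^{-w}\sum_j4^je^{-L2^j}\le CmLe^{-L}e^{-w}\le Cmd\,e^{-w}.
\]
Since $ms\ge\max\{w,md\}$, we conclude that $\PP(\mathcal R_i\mid U_i=u)\le Ce^{-c\sqrt{u/d}}$. After enlarging $C$, this also holds for $u<d$. By \eqref{eq:layer}, the right side of \eqref{eq:revive} is at most $Cmd\le C\rho$.
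\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:spike} covers the spikes. We bound the cost of the remaining pulls.

\emph{Clean pulls.}
Arm $i$ has at most $G_i$ clean pulls, and $\E[G_i\mid\bmu]=1/U_i$. Since $\Delta_i\le U_i$, clean pulls cost at most $m$.

\emph{Ordinary pulls in coarse stages.}
An ordinary pull of arm $i$ has $\hU_{i,t-1}\ge U_i/2$. Condition on $U_i$ and apply Lemma~\ref{lem:leak} with $s=U_i/2$. By \eqref{eq:layer}, one round of a coarse stage $j$ costs at most
\[
\E\bigl[mU_1e^{-cmU_1}+Ce^{-U_1/(4\delta_j)}\bigr]\le C(1/m+\delta_j)\le C\delta_j,
\]
where we used $ye^{-cy}\le Ce^{-cy/2}$. By Lemma~\ref{lem:sched}(c,d), the total is at most $C\rho+C\log^3(e+H)$.

\emph{Ordinary pulls in fine stages: leaks.}
Call an ordinary pull of arm $i$ in round $t$ of a fine stage $j$ a \emph{leak} if
\begin{equation}\label{eq:leakdef}
\min_l\hU_{l,t-1}\le U_*+\delta_j+\Delta_i/4.
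\end{equation}
Whether a pull of $i$ would be a leak is determined by $\mathcal F_{t-1}$. When it would be, $\hU_{i,t-1}\ge U_*+\Delta_i/2$, and so $p_t(i)\le e^{1-\Delta_i/(4\delta_j)}$. By Lemma~\ref{lem:order} and $z_j<1$, the cost per round is at most
\begin{equation}\label{eq:leakcost}
\E\sum_i\Delta_ie^{1-\Delta_i/(4\delta_j)}\le C\delta_j\,\E\sum_ie^{-\Delta_i/(8\delta_j)}\le C\delta_j\,\E[\Lambda+8z_j/\kappa]\le C\delta_j.
\end{equation}
Stage $j$ contributes at most $\min\{\ell_j,T\}$ rounds, and $T\delta_j=Hz_j$. By Lemma~\ref{lem:sched}(c,d), leaks cost at most $C\rho+C\sqrt H$.

Under a bounded density, integrating over $U_i$ given $U_{-i}$ bounds the left side of \eqref{eq:leakcost} by $Cm\delta_j^2=C\delta_jz_j$. Stage $j$ then costs at most $C\rho(j+1)2^{-j}+C\lambda_j^3$, where $\lambda_j\le\log(e+H)$. A stage with $z_j<H^{-1/2}$ has $\ell_j>T$, so at most $C\log T$ fine stages begin by round $T$. Leaks therefore cost at most $C\rho+C\log^4T$.

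\emph{Ordinary pulls in fine stages: the rest.}
Suppose a pull of arm $i$ violates \eqref{eq:leakdef}. Since $\min_l\hU_{l,t-1}\le V$, we have $\Delta_i\le4V$. The event $\mathcal A_j$ must also fail, so there is a least index $J\le j$ for which $\mathcal A_J$ fails. If $J\ge1$, then $\mathcal B_{J-1}$ holds and $\hU_{*,t-1}\le U_*+\delta_{J-1}$, which forces $\Delta_i\le4\delta_{J-1}$.

Define the $\mathcal G$-measurable variables
\[
g_j=\max\{\Delta_i:\Delta_i\le4\delta_j\},\qquad Z_j=\min\{4V,g_j\}.
\]
The pulls in question cost at most
\begin{equation}\label{eq:rest}
4T\,\E[V\one_{\mathcal A_0^c}]+T\sum_{j\ge0}\E[Z_j\one_{\mathcal B_j}].
\end{equation}
If $\delta_0=1$, then $\mathcal A_0^c$ is empty. Otherwise Lemma~\ref{lem:dev}(a) gives $\PP(\mathcal A_0^c\mid\mathcal G)\le U_*/\delta_0$. By Cauchy--Schwarz and Lemmas~\ref{lem:leak}--\ref{lem:sched}, the first term of \eqref{eq:rest} is then at most
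\[
4T\,\E[VU_*]/\delta_0\le CH/z_0\le C\rho.
\]

For the second term, let $v=\sqrt{\E[V^2\mid\bmu]}$. Then $\sqrt{\E[Z_j^2\mid\bmu]}\le\min\{4v,g_j\}$, and $\E[v\Lambda]\le C/m$ by Cauchy--Schwarz. Lemma~\ref{lem:key} bounds the second term by
\[
\frac{CHe^{-K}}{z_0}\sum_j(2/e)^j+4T\sum_je^{-\lambda_j}\,\E[g_je^{\theta\Lambda}].
\]
The first part is at most $C\rho$, by Lemma~\ref{lem:sched}(a). Since $g_j\le4\delta_j$, the second part is at most $C\sum_jHz_je^{-\lambda_j}\le C\sqrt H$.

Under a bounded density, we use that $U_i$ is independent of $(\Lambda_i,U_{-i})$:
\[
\E[g_je^{\theta\Lambda}]\le4\delta_j\sum_i\E\bigl[e^{\theta\Lambda_i}\one\{0<U_i-U_{-i}\le4\delta_j\}\bigr]\le Cm\delta_j^2.
\]
The second part is then at most $C\sum_jHz_j^2e^{-\lambda_j}\le C\log T$.

\emph{Conclusion.}
Adding the costs gives $\BR(\mathrm{ASG})\le m+C\rho+C\sqrt H$. Under a bounded density, it also gives $\BR(\mathrm{ASG})\le m+C\rho+C\log^4T$. Lemma~\ref{lem:sched}(a) turns these into \eqref{eq:main} and \eqref{eq:density}. Finally, $\log(e+y)\le1+y$ implies $HL\le H+m^2$, so $\BR(\mathrm{ASG})\le C(m+\sqrt{T/m})$.
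\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

We keep the notation of Appendix~\ref{app:upper}, and write $R$ for the Bayes regret of the policy under consideration.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\begin{proof}
Let $\mathcal N_i$ be the event that $N_i(T)\le T/2$ and arm $i$ shows no failure by round $T$. Fix the other means, and let $f_i(u)$ be the probability of $\mathcal N_i$ when $U_i=u$. The probability of each history in $\mathcal N_i$ depends on $u$ only through the factor $(1-u)^{N_i(T)}$. Hence $f_i$ is nonincreasing.

The events $\mathcal N_i\cap\{U_i\le U_{-i}/2\}$ are almost surely disjoint, and on the $i$th of them the regret is at least $TU_{-i}/4$. Therefore
\[
R\ge\frac T4\sum_i\E\bigl[U_{-i}\,F(U_{-i}/2)\,f_i(U_{-i}/2)\bigr]\ge\frac{c_0T}8\sum_i\E\bigl[U_{-i}^2\,f_i(U_{-i}/2)\bigr].
\]
On $\{U_i\ge U_{-i}\}$ we have $f_i(U_i)\le f_i(U_{-i}/2)$. So for every $a>0$,
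\begin{equation}\label{eq:com}
\sum_i\PP\bigl(\mathcal N_i,\ U_i\ge U_{-i}\ge a/m\bigr)\le\frac{8m^2R}{c_0a^2T}.
\end{equation}
We will also use $\PP(U_{-i}<a/m)\le C_0a$.

\emph{The bound $cm$.}
Take $b=1/(4C_0)$ and $a=c_0b/(2C_0)$. The event $\{U_i>2b,\ a/m\le U_{-i}\le b\}$ has probability at least $\frac12(c_0b-C_0a)=c_0b/4$. On this event, either arm $i$ is pulled, at a cost of at least $b$, or $\mathcal N_i$ holds. Sum over $i$ and use \eqref{eq:com} with $T\ge m^2$. This gives $mc_0b/4\le R/b+8R/(c_0a^2)$, so $R\ge cm$.

\emph{The sharp bound.}
We may assume $R\le m$. Let $\Phi_i$ be the number of failures of arm $i$ by round $T$. Since $\E[\Phi_i\mid\bmu]=U_i\,\E[N_i(T)\mid\bmu]$,
\[
R=\sum_i\E\bigl[(1-U_*/U_i)\Phi_i\bigr]\ge m-\sum_i\PP(\Phi_i=0)-\E\sum_iU_*/U_i.
\]
By Lemma~\ref{lem:order}, $\sum_iU_*/U_i\le\Lambda+\Lambda\sum_{r\le m}1/(2r)$, which has expectation at most $C\log m$. At most one arm has $N_i(T)>T/2$, and at most one has $U_i<U_{-i}$. So \eqref{eq:com} gives
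\[
\sum_i\PP(\Phi_i=0)\le2+C_0am+\frac{8m^3}{c_0a^2T}.
\]
The choice $a=(m^2/T)^{1/3}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\begin{proof}
We embed the usual two-point argument \citep[see][Chapters~14--15]{lattimore2020} in a regular prior. Let $a=1/(4m)$ and $\Delta=1/(4\sqrt{mT})\le a$. Draw $Y$ uniformly from $[0,1]$. Set $U=a$ if $Y\in(a,3a/2]$, set $U=a+\Delta$ if $Y\in(3a/2,2a]$, and set $U=Y$ otherwise. Since $Y/2\le U\le2Y$, the law of $1-U$ is $1$-regular with constants $(1/2,2)$.

Consider the event that one arm has failure probability $a$, another has $a+\Delta$, and all others exceed $2a$. Its probability is
\[
m(m-1)(a/2)^2(1-2a)^{m-2}\ge2^{-8}.
\]
Condition on this event, on the unordered pair of special arms, and on the other means. The two assignments within the pair are equally likely.

The relative entropy between Bernoulli laws with parameters $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. By the chain rule, the relative entropy between the two laws of the history is at most $2T\Delta^2/a=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So in each round the policy misses the best arm with probability at least $1/4$, and each miss costs at least $\Delta$. Hence $R\ge2^{-10}T\Delta=2^{-12}\sqrt{T/m}$.
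\end{proof}

\subsection{Proofs of Proposition~\ref{prop:bench} and Theorem~\ref{thm:lower}(c)}

Let $a=c_0/(64C_0)$ and $a'=c_0a/(2C_0)$, and define the disjoint events
\[
\mathcal S_i=\{a'/m<U_i\le a/m,\ U_{-i}>2a/m\}.
\]
On $\mathcal S_i$, each pull of an arm other than $i$ costs at least $a/m$. Suppose that each $\mathcal E_i$ is an event of probability at least $c_0/16$, determined by the means and rewards of the arms other than $i$. Since $\PP(U_{-i}\le2a/m)\le c_0/32$, independence gives
\begin{equation}\label{eq:S}
\sum_i\PP(\mathcal S_i\cap\mathcal E_i)\ge m\cdot\frac{c_0a}{2m}\cdot\frac{c_0}{32}\ge c.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Let $\mathcal E_i$ be the event that $W_l\le1/m$ for some $l\ne i$. By \eqref{eq:good}, its probability is at least $1-e^{-c_0/8}\ge c_0/16$. Condition on $\mathcal S_i\cap\mathcal E_i$.

With probability at least $1-e^{-a'/2}$, we have $G_i\le m-1$. In that case $\hU_i(G_i)>1/m\ge W_l$, so Greedy pulls arm $i$ at most $m-1$ times.

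For ASG with $\eta_t\le\gamma m$, we have $p_t(l)\ge e^{-\gamma}p_t(i)$ in every round $m<t\le T$. Hence $1-p_t(i)\ge e^{-\gamma}/2$. Both claims now follow from \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $S=\sum_{t=m+1}^Te^{-\eta_t/2}$ and $x=T/m^3$.

\emph{A warm schedule pulls poor arms.}
Put $b=c_0/(8C_0)$. By regularity and Lemma~\ref{lem:dev}(a), the event $\{b<U_1\le1/4,\ W_1\le1/2,\ U_2\le b/2\}$ has probability at least $c$. Hence, by symmetry, $\E[\Delta_l\one\{W_l\le1/2\}]\ge c$ for every $l$. In particular, initialization costs at least $cm$. If $W_l\le1/2$, then $p_t(l)\ge e^{-\eta_t/2}/m$ for every $t>m$. Summing over arms and rounds gives
\begin{equation}\label{eq:warm}
R\ge c(m+S).
\end{equation}

\emph{A cold schedule can lose the best arm.}
This is the failure mode identified by \citet{cesabianchi2017}. Let $\mathcal E_i=\{M_i(1)\ge c_0(m-1)/16\}$. We have $M_i(1)\le m-1$, and $\E M_i(1)\ge c_0(m-1)/8$ by \eqref{eq:good}. So $\PP(\mathcal E_i)\ge c_0/16$.

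Given $\mathcal S_i\cap\mathcal E_i$, the first pull of arm $i$ fails with probability at least $a'/m$. Its empirical failure rate then equals $1$ until its next pull. Until that time, Lemma~\ref{lem:leak} with $s=1$ gives
\[
1-p_t(i)\ge\bigl(1+e^{-\eta_t/2}/M_i(1)\bigr)^{-1}\ge\exp\bigl(-e^{-\eta_t/2}/M_i(1)\bigr).
\]
So with conditional probability at least $e^{-32S/(c_0m)}$, arm $i$ is not pulled again by round $T$. The regret is then at least $(T-1)a/m$. By \eqref{eq:S},
\begin{equation}\label{eq:cold}
R\ge c\,mx\,e^{-32S/(c_0m)}.
\end{equation}

If $x\le e$, then \eqref{eq:warm} proves the claim. Suppose $x>e$. If $S\ge(c_0/64)\,m\log x$, then \eqref{eq:warm} again suffices. Otherwise \eqref{eq:cold} gives $R\ge cm\sqrt x\ge cm\log(e+x)$.
\end{proof}

\end{document}
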